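# Sharp Limits on Deriving Probabilistic from Robust Input-to-State Stability under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control is certified by input-to-state stability (ISS) for bounded disturbances, whereas stochastic model predictive control must cope with unbounded noise. We determine what an ISS gain $\gamma$ alone guarantees for a possibly discontinuous closed loop on $\mathbb R^n$ with additive i.i.d. noise. If $\gamma(s)\ge 2s$ for large $s$, then ISS implies time-uniform ISS in probability with respect to $L^p$ if and only if $\gamma(s)=o(s^{1+p/n})$ as $s\to\infty$. For $n\ge2$, the counterexamples are globally Lipschitz. For gain exponents above $1+p/n$, a discontinuous ISS system can even diverge almost surely. If $\gamma(s)/s$ is eventually nondecreasing and at least 100, we give an exact boundedness test for each noise distribution. For a linear gain $g\to\infty$, the worst-case amplification of the time-averaged $p$-th moment is asymptotic to $\frac np2^n\Delta_ng^{n+p}$, where $\Delta_n$ is the optimal sphere-packing density.

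## I. Introduction

Model predictive control (MPC) [1] handles uncertainty in two main ways. Robust MPC assumes bounded disturbances and typically establishes input-to-state stability (ISS) [2]. Stochastic MPC admits unbounded noise, which can render the optimization problem infeasible. A back-up controller then takes over, and the closed loop is in general discontinuous.

Pfefferkorn and Findeisen [3] analyze such a scheme using input-to-state stability in probability (ISSp) [4]. Their back-up applies zero input to a Schur stable linear plant. For zero-mean noise of finite variance, they obtain a quadratic ISSp Lyapunov function [3, Thm. 1] and, under a size condition, recurrence of the feasible set [3, Lem. 1]. They leave the relation between classical ISS and ISSp for future work. This raises the question of how far their conclusions extend when linear stability is replaced by ISS.

The closest earlier results are in [4]. There, ISS is shown to imply ISSp for bounded noise. Additive zero-mean $L^2$ noise is covered if there is a convex exponential ISS Lyapunov function with bounded Hessian. Converse Lyapunov theorems exist for discontinuous ISS systems [5], but do not identify the noise moments that a given gain requires. In time series analysis, exponential stability of Lipschitz dynamics is a classical route to ergodicity [6], and deterministic stability alone is known to be insufficient [7]. In continuous time, nearly optimal moment bounds follow from a prescribed dissipation rate [8], and recent robustness results start from Lyapunov functions or exponential stability [9], [10].

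We assume only the gain, with no prescribed decay rate, Lyapunov function or continuity. The key observation is that a trajectory which nearly revisits a state can be closed into a periodic one by a small disturbance. ISS therefore forces the states of a large excursion apart, and volume limits the length of the excursion. Closing pseudo-orbits is a standard idea from chain recurrence [11], and fading-memory versions of ISS appear in [12]. To our knowledge, the resulting dimension-dependent bounds and the examples that attain them are new. For finite-variance noise, they locate the limit of the extension at the gain exponent $1+2/n$.

Section II introduces the system class. Section III contains the bounds and the matching constructions. Section IV gives a numeric example, and Section V concludes.

**Notation:** The Euclidean norm is $|\cdot|$, the closed ball is $B(x,r)$, and $\omega_n$ is the volume of $B(0,1)$. The coordinates of $x$ are $x^{(i)}$, and $e_1$ is the first unit vector. We write $a\vee b=\max\{a,b\}$, $[t]_a^b=\min\{t\vee a,b\}$ and $\|w\|_{L^p}=(\mathbb E|w|^p)^{1/p}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [2]. A set is $\epsilon$-separated if distinct points have distance at least $\epsilon$.

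## II. Robustly Stable Closed Loops

We consider
$$x_{k+1}=f(x_k)+w_k,\qquad x_k,w_k\in\mathbb R^n,\tag{1}$$
with $f$ Borel measurable. In [3], $f(x)=Ax+B\mu(x)$, where $\mu$ is the MPC law on the feasible set $\mathcal X_0$ and a back-up controller elsewhere.

**Assumption 1.** In all probabilistic statements, $x_0$ is deterministic and the $w_k$ are independent copies of a random vector $w$.

### A. Robust Stability Formulation

**Definition 1** (cf. [2]). Let $\gamma\in\mathcal K_\infty$ satisfy $\gamma(s)\ge s$. We write $f\in\mathcal F(\gamma)$ if there is $\beta\in\mathcal{KL}$ such that all initial states and disturbance sequences satisfy
$$|x_k|\le\beta(|x_0|,k)+\gamma\Big(\max_{0\le j<k}|w_j|\Big).\tag{2}$$

Throughout, $\alpha=\gamma^{-1}$. Since (2) forces $f(0)=0$, we may regard $w_{-1}:=x_0$ as a disturbance applied at the origin. Hence
$$|x_k|\le\gamma\Big(\max_{-1\le j<k}|w_j|\Big).\tag{3}$$

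### B. Remarks on the Constructions

To verify (2) in our examples, we show that disturbances bounded by $s$ give
$$|x_k|\le\gamma(s)+R(|x_0|)\,\mathbf 1\{k\le\tau(|x_0|)\},\qquad k\ge1,\tag{4}$$
where $R,\tau$ are nondecreasing and independent of $s$, and $R$ vanishes near zero. Then (2) holds with $\beta(t,k)=\vartheta(t)2^{-k}$ for any $\vartheta\in\mathcal K_\infty$ majorizing $t+R(t)2^{\tau(t)}$.

All our examples vanish near the origin, so they are closed loops of an MPC with a back-up. Indeed, take the plant $x_{k+1}=u_k+w_k$ and a small state constraint set. If the tightened constraints contain the origin, MPC with quadratic costs returns $u=0$ on that set, and $f$ serves as the back-up outside it. The back-ups in Theorems 2–4 are unbounded. Those in Theorem 5 and Section IV are bounded.

## III. Probabilistic Stability Implied by ISS

We first fix the stability notion and prove a tail bound for all of $\mathcal F(\gamma)$. We then show that its consequences are sharp for $L^p$ noise, for individual distributions and for divergence. Linear gains are treated last.

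### A. Uniform Input-to-State Stability in Probability

In [3], [4], the ISSp gain may depend on a finite horizon $K$. By Markov's inequality and a union bound, every $f\in\mathcal F(\gamma)$ has that property at confidence $1-\varepsilon$, with gain $\sigma\mapsto\gamma((K/\varepsilon)^{1/p}\sigma)$. The drift inequality in [3, Thm. 1] gives more, namely bounds that do not deteriorate with time. We capture this by the discrete-time analogue of noise-to-state stability [13].

**Definition 2.** System (1) is *uniformly ISSp with respect to $L^p$* if for every $\varepsilon\in(0,1)$ there are $\tilde\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that
$$\mathbb P\big[|x_k|\le\tilde\beta(|x_0|,k)+\rho(\|w\|_{L^p})\big]\ge1-\varepsilon$$
for all $k$, all $x_0$ and all $w\in L^p$.

### B. A Tail Bound from the Gain Alone

**Lemma 1.** Let $f\in\mathcal F(\gamma)$ and $0\le i<i'\le k$. Suppose that $|w_l|\le s$ for $i\le l<k$, and that $|x_i-x_{i'}|+|w_{i'-1}|\le s$. Then $|x_l|\le\gamma(s)$ for $i\le l\le k$.

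*Proof.* The disturbances $w_i,\dots,w_{i'-2},\ w_{i'-1}+x_i-x_{i'}$ are bounded by $s$ and lead from $x_i$ back to $x_i$. Apply them $m$ times, followed by $w_i,\dots,w_{l-1}$. By (2), $|x_l|\le\beta(|x_i|,m)+\gamma(s)$. Let $m\to\infty$. ∎

For $r>0$, define
$$T(r,R)=\int_r^{R\vee r}\frac{n\,t^{n-1}}{\alpha(t)^n}\,dt.$$
Since $\alpha(t)\le t$, we have $T(r,R)\ge n\log(R/r)$.

**Theorem 1.** Let $f\in\mathcal F(\gamma)$, and let $r>0$ satisfy $\mathbb P[|w|\le\alpha(r)/2]\ge1/2$. Then, for all $k$,
$$\mathbb P[|x_k|\ge r]\le8^{n+1}\left(\mathbb E\,T\big(\tfrac r2,\gamma(|w|)\big)+\frac{T\big(\frac r2,\gamma(|x_0|)\big)}{k+1}\right).\tag{5}$$

*Proof.* Suppose $|x_k|\ge r$, and put $R_i=\max_{i\le l\le k}|x_l|$. Let $j\in\{-1,\dots,k-1\}$ be the largest index with $\gamma(|w_j|)\ge R_{j+1}$. It exists because, by (3), an index maximizing $|w_j|$ qualifies. Put $R=\gamma(|w_j|)\ge r$. By the choice of $j$,
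$$|w_l|<\alpha(R_{l+1})\le\alpha(R_i)\qquad\text{for } j<i\le l<k.$$

Let $\mathcal Q=\{i: j+2\le i\le k,\ |w_{i-1}|\le\alpha(r)/2\}$. For $i<i'$ in $\mathcal Q$, we have $|x_i-x_{i'}|\ge\alpha(R_i)/2$. Otherwise Lemma 1 would apply with some $s<\alpha(R_i)$ and give $R_i<R_i$.

Write $\varrho_i=|x_i|\vee r$. The open balls with centers $x_i$, $i\in\mathcal Q$, and radii $\alpha(\varrho_i)/4$ are therefore disjoint. The $i$-th contains the open ball of radius $\alpha(\varrho_i)/8$ about $(1-\alpha(\varrho_i)/(8\varrho_i))x_i$. This smaller ball lies in $B(0,\varrho_i)\subseteq B(0,R)$, so the integral of $\alpha(|z|\vee r)^{-n}$ over it is at least $\omega_n8^{-n}$. Consequently,
$$\#\mathcal Q\le8^n\Big(\frac{r^n}{\alpha(r)^n}+T(r,R)\Big)\le2\cdot8^n\,T(r/2,R)=:N(R),$$
where we used $T(r/2,r)\ge(1-2^{-n})r^n/\alpha(r)^n$. Note that $N(R)\ge1$.

We now take a union bound over $j$. For fixed $j$, the count $\#\mathcal Q$ is independent of $w_j$. It is distributed as $S_{k-1-j}$, where $S_t$ counts the successes in $t$ independent trials with success probability at least $1/2$. For $N\ge1$, the expected waiting time for $\lfloor N\rfloor+1$ successes is
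$$\sum_{t\ge0}\mathbb P[S_t\le N]\le2(N+1)\le4N.$$
Thus the indices $j\ge0$ contribute at most $4\,\mathbb E N(\gamma(|w|))$. The summands are nonincreasing in $t$, so $j=-1$ contributes at most $4N(\gamma(|x_0|))/(k+1)$. ∎

Informally, $T$ counts the states that the gain can tell apart, and this number limits how long a disturbance is remembered.

### C. ISSp under $L^p$ Disturbances

For the converse, we need a system that visits all these states. Fix $\kappa=40$.

**Lemma 2.** There is a constant $C\ge6\kappa\sqrt n$, depending only on $n$, such that for each integer $M\ge3$ some Borel map $h_M:\mathbb R^n\to\mathbb R^n$ has the following properties.

1. $|h_M|\le CM$, and $h_M(x)=0$ unless $2<|x|<CM$.
2. There is $k_M$ such that every solution of $x_{k+1}=h_M(x_k)+w_k$ with $|w_k|\le1$ satisfies $h_M(x_k)=0$ for all $k\ge k_M$.
3. The grid $\{\kappa,2\kappa,\dots,M\kappa\}^n$ has an enumeration $y_1,\dots,y_{M^n}$ with $y_1=(\kappa,\dots,\kappa)$ and $h_M(y_m)=y_{m+1}$ for $m<M^n$.
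4. If $n\ge2$, then $h_M$ is $C$-Lipschitz.

*Proof.* Enumerate the grid in back-and-forth order, so that consecutive points have distance $\kappa$ and the first coordinate never decreases. Put $y_{M^n+1}=y_{M^n}+\kappa e_1$. For $n=1$, it suffices to set $h_M(y_m)=y_{m+1}$ on the grid and $h_M=0$ elsewhere.

Let $n\ge2$ and $G=\kappa M$. With $y_m$ a grid point nearest to $x$ and $d=|x-y_m|$, define
$$F(x)=\begin{cases}y_{m+1}+\kappa d\,e_1,&d\le3,\\(4-d)y_{m+1}+(d-3)x+3\kappa e_1,&3\le d\le4,\\x+3\kappa e_1,&d\ge4.\end{cases}$$
Further, set
$$H^{(i)}(x)=\Big[F^{(i)}(x)-4\kappa\,[3-x^{(2)}]_0^1\Big]_0^{4G}\quad(i\ne2),$$
$$H^{(2)}(x)=\Big[\min\{F^{(2)}(x),\ 4(x^{(2)}-4),\ 3G-x^{(1)}\}\Big]_0^{4G},$$
and $h_M(x)=[6-|x|/(\sqrt nG)]_0^1\,H(x)$. The Lipschitz constants of these maps are bounded independently of $M$. Direct substitution gives $h_M=0$ on $B(0,2)$ and $h_M=F$ on the balls $B(y_m,3)$ around the grid points. This proves properties 1, 3 and 4.

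For property 2, note that for $k\ge1$ the state is within distance 1 of $[0,4G]^n$, where $h_M=H$. Call it *active* if $x^{(2)}\ge3$ and $x^{(1)}\le3G$. From an active state outside the balls, $x^{(1)}$ increases by at least $3\kappa-5$. From $B(y_m,3)$, it decreases by at most 4, and the successor is within distance 1 of the ray $y_{m+1}+\mathbb R_{\ge0}e_1$.

If this successor lies in a ball, the center of that ball is on the ray and has index larger than $m$. If not, the next ball reached through active states has a center with larger first coordinate than $y_m$, and again a larger index. An uninterrupted active phase thus spends at most $M^n$ steps in the balls, and its length is bounded.

At an inactive state, $H^{(2)}=0$. From then on $x^{(2)}\le1$, and hence $0\le H^{(i)}(x)\le(x^{(i)}-\kappa)\vee0$ for all $i$. After a bounded number of further steps, $H(x_k)$ is zero and remains zero. ∎

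**Theorem 2.** Let $p>0$, and let $\gamma(s)\ge2s$ for all large $s$. Every $f\in\mathcal F(\gamma)$ is uniformly ISSp with respect to $L^p$ if and only if
$$\gamma(s)=o(s^{1+p/n})\qquad(s\to\infty).\tag{6}$$
If (6) fails, a single $f\in\mathcal F(\gamma)$ violates Definition 2 on a family of symmetric three-point distributions. For $n\ge2$, this $f$ is globally Lipschitz.

*Proof.* Write $a=1+p/n$.

*Sufficiency.* Given $\eta>0$, we have $\gamma(s)\le\eta s^a$ and $\alpha(t)\ge(t/\eta)^{1/a}$ for large arguments. For large $r$ and all $s$, integration gives $T(r/2,\gamma(s))\le\frac a{a-1}\eta^ns^p$. Also, $T(r/2,\gamma(s))=0$ for $s\le\alpha(r/2)$. Hence
$$\theta(r)=\sup_{s>0}s^{-p}\,T(r/2,\gamma(s))$$
is finite for every $r>0$, is nonincreasing, and tends to zero as $r\to\infty$.

Let $r_*(\sigma)$ be the infimum of all $r>0$ with
$$8^{n+1}\theta(r)\sigma^p\le\varepsilon/2,\qquad(2\sigma/\alpha(r))^p\le1/2.$$
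It is finite and nondecreasing, and tends to zero with $\sigma$. Choose $\rho\in\mathcal K_\infty$ with $\rho\ge r_*$.

For $t>0$, let $\tilde\beta(t,k)$ be the unique $r\in(0,2\gamma(t))$ with $8^{n+1}T(r/2,\gamma(t))=\varepsilon(k+1)/2$. With $\tilde\beta(0,k)=0$, this is a $\mathcal{KL}$ function. For every $r>\tilde\beta(|x_0|,k)+\rho(\|w\|_{L^p})$, Markov's inequality verifies the hypothesis of Theorem 1, and (5) gives $\mathbb P[|x_k|\ge r]\le\varepsilon$.

*Necessity.* Suppose $\gamma(s_j)\ge cs_j^a$ with $c>0$ and $s_j\to\infty$. Put
$$t_j=2s_j,\qquad M_j=\Big\lfloor\frac{\gamma(s_j)}{2Ct_j}\Big\rfloor,\qquad R_j=CM_jt_j\le\frac{\gamma(s_j)}2,\qquad R_0=0.$$
Passing to a subsequence, assume $M_j\ge3$, $R_j\le s_{j+1}$, and $\gamma(s)\ge2s$ for $s\ge s_1$. Define
$$f(x)=\sum_{j\ge1}t_j\,h_{M_j}(x/t_j).$$
The terms vanish outside the disjoint shells $2t_j<|x|<R_j$, so $f$ is globally Lipschitz for $n\ge2$.

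Let the disturbances be bounded by $s$, and let $J\ge0$ be minimal with $s\le s_{J+1}$. For $i\ge J$, the ball $B(0,t_{i+1})$ is invariant, because $|f|\le R_i\le s_{i+1}$ on it. For $i>J$, the disturbance and the terms of index below $i$ together have norm at most $s+R_{i-1}\le t_i$. By property 2, the state passes from $B(0,t_{i+1})$ to $B(0,t_i)$ within $k_{M_i}+1$ steps. Once it is in $B(0,t_{J+1})$, all its successors have norm at most $R_J+s\le\gamma(s)$. This proves (4), so $f\in\mathcal F(\gamma)$.

For large $j$, let $w=\pm t_jy_1$ with probability $\zeta_j/2$ each and $w=0$ otherwise, where $\zeta_j=|t_jy_1|^{-p}$. Then $\|w\|_{L^p}=1$, and $\zeta_jM_j^n$ is bounded away from zero. Take $x_0=0$ and $k=\min\{M_j^n,\lfloor1/\zeta_j\rfloor\}$. With probability $\frac12k\zeta_j(1-\zeta_j)^{k-1}$, one of $w_0,\dots,w_{k-1}$ equals $t_jy_1$ and the others vanish. This probability is bounded away from zero in $j$. On this event, $x_k/t_j$ is a grid point, so $|x_k|\ge t_j$. Since $t_j\to\infty$, no finite value $\rho(1)$ satisfies Definition 2 for small $\varepsilon$. ∎

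**Corollary 1.** Let $f(x)=Ax+B\mu(x)$ with $A$ Schur stable and $\mu$ bounded and Borel. If (1) is ISS with any gain, it is uniformly ISSp with respect to $L^p$ for every $p>0$.

*Proof.* There are $c\ge1$ and $\lambda<1$ with $|x_k|\le c\lambda^k|x_0|+c+cs$ for disturbances bounded by $s$. Use this for $s\ge1$ and (2) for $s\le1$. Then $\gamma(\min\{s,1\})+2cs$ is also an ISS gain, and it satisfies (6). ∎

### D. Stability under a Given Disturbance Distribution

The remaining constructions share the following criterion.

**Lemma 3.** Let $Y_m\subseteq B(0,r_m)$, where $Y_0=\{0\}$ and $0=r_0\le r_1\le\cdots$. Let $\nu:\mathbb R^n\to\{0,1,\dots\}$ be locally bounded and zero near the origin, and let $f(x)\in Y_{\nu(x)}$. Suppose that, whenever $z\in Y_l$ and $\nu(x)\ge l\vee1$,
$$r_{\nu(x)}+s\le\gamma(s)\qquad\text{for all } s\ge|x-z|.$$
Then $f\in\mathcal F(\gamma)$.

*Proof.* For disturbances bounded by $s$, call $m$ *low* if $r_m+s\le\gamma(s)$. The low indices form an initial segment containing 0. Taking $z=f(x_k)$ shows that $\nu(x_{k+1})$ is low or smaller than $\nu(x_k)$. So $\nu(x_k)$ decreases until it is low and then stays low. This gives $|x_k|\le\gamma(s)+r_{\nu(x_0)}\mathbf 1\{k\le\nu(x_0)\}$ for $k\ge1$, and (4) follows. ∎

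**Theorem 3.** Fix any distribution of $w$ and any $q\ge0$, and let
$$I_q=\int_1^\infty\frac{t^{n+q-1}}{\alpha(t)^n}\,\mathbb P[\gamma(|w|)>t]\,dt.$$

(i) If $I_q<\infty$, then every $f\in\mathcal F(\gamma)$ and every $x_0$ satisfy $\lim_{r\to\infty}\sup_k\mathbb P[|x_k|\ge r]=0$. If $q>0$, also $\sup_k\mathbb E|x_k|^q<\infty$.

(ii) Let $\gamma(s)/s$ be nondecreasing and at least 100 for all large $s$. If $I_q=\infty$, there is a $C^\infty$ map $f\in\mathcal F(\gamma)$ such that, from $x_0=0$, we have $|x_k|\to\infty$ in probability if $q=0$, and $\sup_k\mathbb E|x_k|^q=\infty$ if $q>0$.

*Proof.* (i) For large $r$, the last term of (5) vanishes, and Fubini's theorem gives
$$\sup_k\mathbb P[|x_k|\ge r]\le8^{n+1}n\int_{r/2}^\infty\frac{t^{n-1}}{\alpha(t)^n}\,\mathbb P[\gamma(|w|)>t]\,dt.$$
Let $r\to\infty$, or integrate against $qr^{q-1}dr$.

(ii) Choose $s_1>0$ with $\mathbb P[|w|\le s_1]\ge1/2$. Choose $s_0\ge\gamma(s_1)+1$ such that the hypothesis on $\gamma$ holds on $[s_0,\infty)$. Put $t_0=\gamma(s_0)/2$ and $b(t)=\alpha(2t)$. For $t\ge t_0$, the ratio $b(t)/t$ is nonincreasing and at most $1/50$.

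*Step 1: Nodes.* For a unit vector $e$, let $D=\{y:e^\top y\le-|y|/\sqrt2\}$. Put $y_0=0$. For $m\ge1$, let $y_m$ be a point of least norm in the closed nonempty set
$$\{y\in D:|y|\ge t_0,\ |y-y_l|\ge6b(|y|)\text{ for all }l<m\}.$$
The norms are nondecreasing and tend to infinity. Write $b_m=b(|y_m|)$ and $\pi_m=\mathbb P[|w|>b_m]$.

By minimality, each $y\in D$ with $|y|\ge t_0$ is within $6b(|y|)$ of a node $y_l$ with $|y_l|\le|y|$. Then $|y|\le2|y_l|$ and $b(|y|)\le2b_l$, so $y\in B(y_l,12b_l)$. Therefore
$$\int_{y\in D,\,|y|\ge t_0}\frac{|y|^q\,\mathbb P[|w|>b(|y|)]}{b(|y|)^n}\,dy\le2^q12^n\omega_n\sum_{l\ge1}|y_l|^q\pi_l.$$
The left side is infinite because $I_q=\infty$. Thus
$$\sum_{l\ge1}|y_l|^q\pi_l=\infty.\tag{7}$$

*Step 2: Interruptions by the noise.* Put
$$v_{i,m}=\prod_{l=i+1}^m(1-\pi_l),\qquad L_m=\sum_{i=1}^mv_{i,m},\qquad W_m=\sum_{i=1}^m|y_i|^qv_{i,m}\ge L_m.$$
We claim that
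$$\sum_m(\pi_m-\pi_{m+1})W_m=\infty.\tag{8}$$
Suppose not. Since $v_{i+1,m+1}\ge v_{i,m}$, the sequence $L_m$ is nondecreasing. Hence $\pi_mL_{m-1}\le\sum_{l\ge m}(\pi_l-\pi_{l+1})W_l\to0$. It follows that $L_m-L_{m-1}=1-\pi_mL_{m-1}\to1$, so $L_m\ge cm$ for some $c>0$. Both $|y_i|^q$ and $v_{i,m}$ are nondecreasing in $i$, so Chebyshev's sum inequality gives $W_m\ge c\sum_{i=1}^m|y_i|^q$. The sum in (8) is then at least $c$ times the sum in (7), a contradiction.

*Step 3: The map.* Let $A_m=\{x:b_m<|x|\le b_{m+1}\}$. Finitely many cones of the form $E=\{x:e^\top x\ge0.9|x|\}$ cover $\mathbb R^n$. By (8), one of them satisfies $\sum_m\mathbb P[w\in A_m\cap E]W_m=\infty$. An orthogonal transformation of the nodes preserves their norms, so we may assume that $D$ is defined by the same $e$. Choose compact sets $E_m\subseteq A_m\cap E$ carrying at least half of the respective probabilities.

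The $E_m$ form a disjoint, locally finite family. Hence there are smooth functions $\psi_m:\mathbb R^n\to[0,1]$, equal to 1 on $E_m$, with disjoint compact supports contained in $\{|x|>b_m,\ e^\top x>|x|/\sqrt2\}$. Also choose smooth $\varphi_m:\mathbb R^n\to[0,1]$, equal to 1 on $B(y_m,b_m)$ and supported in $B(y_m,2b_m)$. These balls are disjoint and lie in $\{e^\top x<0\}$. The locally finite sum
$$f=\sum_{m\ge1}(\psi_m\,y_m+\varphi_m\,y_{m-1})$$
is smooth and vanishes on $B(0,s_0)$.

We apply Lemma 3 with the segments $Y_m=[0,y_m]$ and $r_m=|y_m|$. Let $\nu$ equal $m$ on the support of $\psi_m$, $m-1$ on the support of $\varphi_m$, and zero elsewhere. Take $z\in Y_l$ and $\nu(x)\ge l\vee1$.

- If $x\in\operatorname{supp}\psi_m$, then $x^\top z\le0$, so $|x-z|\ge|x|>b_m$.
- If $x\in\operatorname{supp}\varphi_m$, then $m>l$. Since $|y_l-z|=|y_l|-|z|\le|y_m-z|$, we have $|y_m-z|\ge|y_m-y_l|/2\ge3b_m$. Hence $|x-z|\ge b_m$.

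In both cases, $s\ge|x-z|$ implies $r_{\nu(x)}\le\gamma(b_m)/2\le\gamma(s)-s$. Thus $f\in\mathcal F(\gamma)$.

*Step 4: The excursions.* The Markov chain $z_k=f(x_k)$ satisfies $z_0=0$ and $z_{k+1}=f(z_k+w_k)$. It moves from 0 to $y_m$ if $w_k\in E_m$, and from $y_l$ to $y_{l-1}$ if $|w_k|\le b_l$. Its first return time $\tau$ to 0 therefore satisfies
$$\mathbb E\sum_{1\le k<\tau}|z_k|^q\ge\sum_m\mathbb P[w\in E_m]\,W_m=\infty.\tag{9}$$

Suppose $\mathbb E\tau=\infty$, as is the case for $q=0$. The renewal theorem [14, Ch. XIII] then gives $\mathbb P[z_k=0]\to0$. Given $R$, choose $k_R$ with $\beta(R,k_R)\le1$. By (2) and the choice of $s_0$,
$$\mathbb P[z_{k+k_R}=0]\ge2^{-k_R}\,\mathbb P[|x_k|\le R].$$
So $|x_k|\to\infty$ in probability, which also makes all positive moments unbounded.

If $\mathbb E\tau<\infty$, then $q>0$. By (9) and the strong law for i.i.d. excursions, $K^{-1}\sum_{k<K}|z_k|^q\to\infty$ almost surely. Fatou's lemma gives $\sup_k\mathbb E|z_k|^q=\infty$. Finally, $\mathbb E|x_{k+1}|^q\ge\frac12\mathbb E\big((|z_k|-s_1)\vee0\big)^q$. ∎

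For example, let $\gamma(s)=cs^a$ for large $s$, with $a>1$. Then
$$I_q<\infty\iff\mathbb E|w|^{aq+n(a-1)}<\infty.$$
Thus no superlinear power gain guarantees the mean-square boundedness that finite variance provides in [3, Thm. 1]. For $w\sim\mathcal N(0,\sigma^2I)$ and $\gamma(s)=e^{cs^2}$ at large $s$, boundedness in probability is guaranteed exactly when $2nc\sigma^2<1$.

### E. Loss of Recurrence

Above the critical exponent, the conclusion of [3, Lem. 1] can fail for every bounded set.

**Theorem 4.** Let $p>0$, $a>1+p/n$ and $\gamma(s)=s+s^a$. There is a discontinuous $f\in\mathcal F(\gamma)$ with the following property. For every $\sigma>0$, some symmetric $w$ with $\|w\|_{L^p}\le\sigma$ gives $|x_k|\to\infty$ almost surely from every initial state.

*Proof.* Let $R_j=2^{j^2}$. For $j\ge j_0$, the *nodes of level $j$* are the points of $3R_{j+1}\mathbb Z^n$ with $R_j^a/2\le|y|\le R_j^a$. The origin $y_0=0$ is the only node of level $j_0-1$. For large $j_0$, each node of level $j$ has distance at least $3R_{j+1}$ from all other nodes. Moreover, level $j\ge j_0$ has $L_j\ge c(R_j^a/R_{j+1})^n$ nodes, with $c>0$ fixed.

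Enumerate the nodes $y_0,y_1,\dots$ level by level, and let $y_j^*$ be the last node of level $j$. For $y_m$ of level $j$, set
$$f(y_m\pm R_{j+1}e_1)=y_{j+1}^*,\qquad f=y_{m-1}\text{ on }B(y_m,R_j)\text{ if }m\ge1.$$
Set $f=0$ elsewhere.

In Lemma 3, take $Y_m=\{y_m\}$, let $r_m=R_j^a$ on level $j\ge j_0$, and let $\nu(x)$ be the index of $f(x)$. If $\nu(x)\ge l\vee1$, then $x$ is one of the points assigned above to a node $y_m$, say of level $j$. If $m=l$, then $|x-y_l|=R_{j+1}$. Otherwise $|x-y_l|\ge2R_{j+1}$. Since $r_{\nu(x)}\le R_{j+1}^a$, we obtain $f\in\mathcal F(\gamma)$.

For $j\ge j_0$, let $w=\pm R_je_1$ with probability $\zeta_j/2$ each, where $\zeta_j=\min\{1,\sigma^p\}2^{-j}R_j^{-p}$. Let $w=0$ otherwise. Then $\|w\|_{L^p}\le\sigma$.

From $y_j^*$, the chain $z_k=f(x_k)$ runs through level $j$ as long as $|w_k|\le R_j$. It is promoted to $y_{j+1}^*$ if the first larger disturbance arrives within $L_j$ steps and has norm $R_{j+1}$. This has positive probability, and fails with probability at most
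$$e^{-L_j\zeta_{j+1}}+\sum_{i\ge j+2}\frac{\zeta_i}{\zeta_{j+1}}\le\exp\big(-2^{(n(a-1)-p)j^2-O(j)}\big)+2^{-p(2j+3)}.$$
The bound is summable. Hence, from $z=0$, all promotions succeed with positive probability, in which case $|x_k|\to\infty$.

From any bounded set, a bounded number of zero disturbances leads to $z=0$. The probability of divergence is therefore bounded away from zero on each bounded set. By Lévy's zero-one law, the conditional probability of divergence tends to zero along almost every nondivergent trajectory. Such a trajectory would eventually leave every bounded set for good, so nondivergence has probability zero. ∎

The exponent is sharp. For $a=1+p/n$ and $w\in L^p$, we have $I_0<\infty$, and Theorem 3(i) with Fatou's lemma gives $\mathbb P[|x_k|\to\infty]=0$.

### F. Moment Amplification under a Linear Gain

For $\gamma(s)=gs$, define
$$\Gamma_{n,p}(g)=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\frac{\mathbb E|x_k|^p}{\mathbb E|w|^p}.$$
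The supremum is over $f\in\mathcal F(\gamma)$, all $x_0$, and all distributions with $0<\mathbb E|w|^p<\infty$.

Let $\Delta_n$ be the optimal density of packings of $\mathbb R^n$ by equal balls. We use the following classical fact.

**Proposition 1** (From [15]). Let $S\subset\mathbb R^n$ be bounded and Jordan measurable with positive volume. As $\epsilon\to0$, the largest $\epsilon$-separated subset of $S$ has $(1+o(1))\,\Delta_n(2/\epsilon)^n\operatorname{vol}(S)/\omega_n$ points.

**Theorem 5.** For every $n\ge1$ and $p>0$,
$$\lim_{g\to\infty}\frac{\Gamma_{n,p}(g)}{g^{n+p}}=\frac np\,2^n\Delta_n.$$
The limit is approached by bounded discontinuous maps under symmetric three-point noise.

*Proof.* *Upper bound.* Fix $\eta,\lambda\in(0,1)$. Call a time $k$ *quiet* if $|w_{k-1}|<\eta|x_k|/g$. All other times satisfy $|x_k|\le g|w_{k-1}|/\eta$. Assign each quiet $k$ to the largest $j<k$ with $g|w_j|\ge|x_k|$, which exists by (3).

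If $k<k'$ are assigned to the same $j$, then $|w_l|<|x_{k'}|/g$ for $k\le l<k'$. It follows that
$$|x_k-x_{k'}|\ge(1-\eta)|x_{k'}|/g,$$
since otherwise Lemma 1 would apply with some $s<|x_{k'}|/g$.

Sort the states assigned to $j$ into the shells $\lambda^{m+1}g|w_j|<|x|\le\lambda^mg|w_j|$, $m\ge0$. After rescaling, those in one shell form a $((1-\eta)\lambda/g)$-separated subset of $\{\lambda<|y|\le1\}$. By Proposition 1, their number is at most
$$N_g=(1+o(1))\,\Delta_n(1-\lambda^n)\Big(\frac{2g}{(1-\eta)\lambda}\Big)^n,$$
independently of $m$, $j$ and $f$. Summation gives the pathwise bound
$$\sum_{k=0}^{K}|x_k|^p\le g^p\Big(\eta^{-p}+\frac{N_g}{1-\lambda^p}\Big)\Big(|x_0|^p+\sum_{j=0}^{K-1}|w_j|^p\Big).$$
Take expectations and time averages. Then let $g\to\infty$, $\eta\to0$ and $\lambda\to1$, using $(1-\lambda^n)/(1-\lambda^p)\to n/p$.

*Lower bound.* Let $y_0=0$, and let $y_1,\dots,y_L$ satisfy
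$$2\le|y_1|\le\dots\le|y_L|\le g-1,\qquad|y_m-y_l|\ge\frac{|y_m|}{g-1}\quad(l<m).\tag{10}$$
Define
$$f(\pm e_1)=y_L,\qquad f(y_m)=y_{m-1}\ \ (m\ge1),\qquad f=0\text{ elsewhere}.\tag{11}$$
The points $\pm e_1$ have distance at least 1 from every $y_l$. Together with (10), this verifies Lemma 3 for $Y_m=\{y_m\}$ and $r_m=|y_m|$. So $f$ has gain $gs$.

Let $w=\pm e_1$ with probability $\zeta/2$ each and $w=0$ otherwise. After $L$ zero disturbances, $f(x_k)=0$. One nonzero disturbance followed by $L+1-m$ zeros then leads to $y_m$. Thus
$$\mathbb P[x_k=y_m]\ge\zeta(1-\zeta)^{2L}\qquad(k>2L,\ 1\le m\le L).\tag{12}$$
Since $\mathbb E|w|^p=\zeta$, letting $\zeta\to0$ gives $\Gamma_{n,p}(g)\ge\sum_m|y_m|^p$.

Now fix $0<\lambda<\lambda'<1$ and an integer $M$. Let $P$ be a largest $1/(g-1)$-separated subset of $\{\lambda'\le|y|\le1\}$. For large $g$, the set $\bigcup_{m=0}^{M-1}(g-1)\lambda^mP$, ordered by norm, satisfies (10), because the gaps between its shells exceed 1. Proposition 1 yields
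$$\liminf_{g\to\infty}\frac{\Gamma_{n,p}(g)}{g^{n+p}}\ge2^n\Delta_n\,(1-\lambda'^n)\,\lambda'^p\,\frac{1-\lambda^{Mp}}{1-\lambda^p}.$$
Let $M\to\infty$, $\lambda'\to\lambda$ and $\lambda\to1$. ∎

For comparison, a linear map $f(x)=Ax$ with gain $g$ satisfies $\sum_kA^k(A^k)^\top\preceq g^2I$. It therefore amplifies the variance of zero-mean noise by at most $ng^2$.

For $n\ge2$, the larger order $g^{n+p}$ also occurs without discontinuities. The $C$-Lipschitz map $h_M$ of Lemma 2 has gain $(CM+1)s$ by properties 1 and 2. With rare disturbances $\pm y_1$, the argument for (12) gives an amplification of at least a constant times $M^{n+p}$.

## IV. Numeric Example

Consider $x_{k+1}=u_k+w_k$ in the plane, with constraint sets $\mathcal X=[-\frac12,\frac12]^2$ and $\mathcal U=[-70,70]^2$. Let $w=\pm e_1$ with probability $\zeta/2$ each and $w=0$ otherwise, where $\zeta=10^{-6}$. Thus $\|w\|_{L^2}=10^{-3}$.

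We use the MPC of [3] with identity weights, terminal region $B(0,0.4)$ and admissible violation probability $0.01$. Its moment-based tightening is below $0.02$. Hence $\mathcal X_0=\mathcal X$, and the MPC law is zero.

### A. Zero Back-Up

With the back-up of [3], $x_k=w_{k-1}$ for $k\ge1$. The root-mean-square state is $10^{-3}$, and the state constraint is violated with probability $10^{-6}$.

### B. Robustly Stabilizing Back-Up

Now use the back-up (11), with the integer points of $[-70,70]^2\setminus[-1,1]^2$ as nodes. It respects the input constraints. Since $70\sqrt2<99$, condition (10) holds with $g=100$, and the closed loop is ISS with gain $100s$. There are $L=19\,872$ nodes, with $\sum_m|y_m|^2=65\,872\,368$.

As $(1-\zeta)^{2L}>0.96$, inequality (12) gives
$$\big(\mathbb E|x_k|^2\big)^{1/2}>7.9,\qquad\mathbb P[x_k\notin\mathcal X]>0.019\qquad(k>2L).$$
Inserting the noise level into the robust gain would suggest a state of size $0.1$. The actual variance amplification exceeds $6.3\cdot10^7$. With $\Delta_2=\pi/\sqrt{12}$, the leading term in Theorem 5 is about $3.6\cdot10^8$.

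## V. Conclusions

We have determined how far the time-uniform guarantees of a linear back-up extend to closed loops known only to be ISS. Under additive i.i.d. $L^p$ noise in dimension $n$, the critical gain exponent is $1+p/n$. Below it, uniform ISSp is automatic, and above it, almost sure divergence is possible. For Schur stable plants with bounded inputs, ISS always implies uniform ISSp. Even there, a robust gain $g$ permits a variance amplification of order $g^{n+2}$.

It remains open whether the test of Theorem 3 stays necessary for globally Lipschitz closed loops, and how the constant in Theorem 5 changes under a prescribed Lipschitz bound.

## References

[1] J. B. Rawlings, D. Q. Mayne and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed., Nob Hill, 2017.

[2] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica* 37, 2001.

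[3] M. Pfefferkorn and R. Findeisen, "Probabilistically input-to-state stable stochastic model predictive control," arXiv:2410.08186, 2024.

[4] P. Culbertson, R. K. Cosner, M. Tucker and A. D. Ames, "Input-to-state stability in probability," arXiv:2304.14578, 2023.

[5] L. Grüne and C. M. Kellett, "ISS-Lyapunov functions for discontinuous discrete-time systems," *IEEE Trans. Autom. Control* 59, 2014.

[6] K. S. Chan and H. Tong, "On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations," *Adv. Appl. Probab.* 17, 1985.

[7] D. B. H. Cline and H. H. Pu, "Stability of nonlinear time series: What does noise have to do with it?," *IMS Lecture Notes Monogr. Ser.* 37, 2001.

[8] A. Kulik and I. Pavlyukevich, "Moment bounds for dissipative semimartingales with heavy jumps," arXiv:2004.12449, 2020.

[9] L. Cui, Z.-P. Jiang and E. D. Sontag, "Small-covariance noise-to-state stability of stochastic systems and its applications to stochastic gradient dynamics," arXiv:2509.24277, 2025.

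[10] R. H. Moldenhauer, D. Nešić, M. Granzotto, R. Postoyan and A. R. Teel, "On robustness, input-to-state stability and backstepping for stochastic differential equations," arXiv:2607.09127, 2026.

[11] C. Conley, *Isolated Invariant Sets and the Morse Index*, AMS, 1978.

[12] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control* 47, 2002.

[13] H. Deng, M. Krstić and R. J. Williams, "Stabilization of stochastic nonlinear systems driven by noise of unknown covariance," *IEEE Trans. Autom. Control* 46, 2001.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed., Wiley, 1968.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk* 14(2), 1959.
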